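# A TRANSPORT PROOF OF A WEAK THIRD-ORDER FKG INEQUALITY

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be an MTP$_2$ probability measure on a finite distributive lattice, and let $f_1,f_2,f_3$ be nonnegative increasing functions. Put $M=\mathbb E(f_1f_2f_3)$ and $\Pi=\mathbb E(f_1)\mathbb E(f_2)\mathbb E(f_3)$, and let $\Sigma$ be the sum of the three products $\mathbb E(f_i)\mathbb E(f_jf_k)$. The main theorem of Richards (2004) asserts that $2M-\Sigma+\Pi\ge0$. Its published proofs have gaps, and to our knowledge the assertion is still open. **We do not prove it at full strength.** Under the same hypotheses, we give a short proof of the weaker inequality

$$2M-\Sigma+\Pi^{1/4}M^{3/4}\ge 0.$$

It follows that $cM-\Sigma+(3-c)\Pi\ge0$ for $c=11/4$. Richards's assertion is the case $c=2$, and positive association alone gives no $c<3$. The proof uses piecewise affine maps of a cube and one application of Hölder's inequality.

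**1. Introduction.** The inequality of Fortuin, Kasteleyn and Ginibre (1971) turns a pointwise condition on a measure into positive correlation between all increasing functions. It is a standard tool in statistical mechanics, multivariate statistics and combinatorics; Richards (2004) surveys its uses.

Throughout, $L$ is a finite distributive lattice. A probability measure $\mu$ on $L$ is called MTP$_2$ when

$$\mu(x\vee y)\,\mu(x\wedge y)\ge\mu(x)\,\mu(y),\qquad x,y\in L. \tag{1.1}$$

Write $\mathbb E$ for expectation under such a measure. The FKG inequality says that $\mu$ is *positively associated*: for all increasing $f$ and $g$,

$$\operatorname{Cov}(f,g)=\mathbb E(fg)-\mathbb E(f)\mathbb E(g)\ge0. \tag{1.2}$$

For three nonnegative increasing functions, set

$$M=\mathbb E(f_1f_2f_3),\qquad \Pi=\mathbb E(f_1)\mathbb E(f_2)\mathbb E(f_3),$$

$$\Sigma=\mathbb E(f_1)\mathbb E(f_2f_3)+\mathbb E(f_2)\mathbb E(f_1f_3)+\mathbb E(f_3)\mathbb E(f_1f_2).$$

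By (1.2), $\Pi\le M$ and $\Sigma\le3M$. Theorem 1.1 of Richards (2004) states that

$$\kappa_3'(f_1,f_2,f_3):=2M-\Sigma+\Pi\ge0. \tag{1.3}$$

Neither of the two general arguments in that paper is complete. The lattice argument proves (1.3) conditionally on all coordinates but one, and does not justify removing the conditioning. The diffusion argument treats products of derivatives of increasing functions as increasing. The existence of gaps is recorded by Lieb and Sahi (2022) and Kahn (2022), and (1.3) is now known as the three-function case of a conjecture of Sahi (2008).

Sahi proved his conjecture on $\{0,1\}^2$, and for a subclass of functions under product measures. Lieb and Sahi (2022) proved it for Lebesgue measure on the unit square, and for monotone indicators of boxes in the unit cube of any dimension. The two results closest to ours hold for all MTP$_2$ measures. Kahn (2022) showed that if $A,B,C$ are increasing events, $\mu(A)>0$, $A\cap B$ is independent of $C$, and $A\cap C$ is independent of $B$, then $B$ and $C$ are independent. Gladkov (2023) strengthened (1.2) for increasing events whose pairwise intersections coincide.

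We were unable to prove (1.3) in general. Our main result keeps its hypotheses and its first two terms, but replaces $\Pi$ by a weighted geometric mean of $\Pi$ and $M$.

THEOREM 1.1. *For every MTP$_2$ probability measure on $L$ and all nonnegative increasing $f_1,f_2,f_3$,*

$$2M-\Sigma+\Pi^{1/4}M^{3/4}\ge0. \tag{1.4}$$

For comparison, suppose that $M>0$ and put $\delta=\Pi/M\in(0,1]$. The FKG inequality gives $\Sigma/M\le3$, Theorem 1.1 gives $\Sigma/M\le2+\delta^{1/4}$, and (1.3) would give $\Sigma/M\le2+\delta$.

The theorem has a multilinear consequence, which belongs to the family of inequalities considered in Remark 2.1(ii) of Richards (2004).

COROLLARY 1.2. *With $\mu$ and $f_1,f_2,f_3$ as in Theorem 1.1,*

$$cM-\Sigma+(3-c)\Pi\ge0 \tag{1.5}$$

*for every $c\ge11/4$. Equivalently,*

$$\operatorname{Cov}(f_1,f_2f_3)+\operatorname{Cov}(f_2,f_1f_3)+\operatorname{Cov}(f_3,f_1f_2)\ge\tfrac14(M-\Pi). \tag{1.6}$$

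Inequality (1.3) is (1.6) with $1$ in place of $1/4$, so we fall short by a factor of four. We know of no earlier proof of (1.6) in this generality with any positive absolute constant. Section 3 shows that positive association alone yields no such constant.

The same proof applies to more functions.

THEOREM 1.3. *Let $m\ge3$ and $N=1+\binom m2$. For every MTP$_2$ probability measure on $L$ and all nonnegative increasing $f_1,\dots,f_m$,*

$$\sum_{i=1}^m\mathbb E(f_i)\,\mathbb E\Big(\prod_{j\ne i}f_j\Big)\le(m-1)M+\Pi^{1/N}M^{1-1/N},$$

*where now $M=\mathbb E(f_1\cdots f_m)$ and $\Pi=\mathbb E(f_1)\cdots\mathbb E(f_m)$.*

Several ingredients are borrowed. Our maps are versions of the triangular maps of Rosenblatt (1952) and Knothe (1957). Monotone sequential sampling of an MTP$_2$ measure is folklore; Kahn (2022, footnote 1) records an argument shown to him by van den Berg. Gozlan, Roberto, Samson and Tetali (2019) combined transport with coordinatewise maxima and minima to prove the four functions theorem; see also Halikias, Klartag and Slomka (2019). What we add is to represent the three terms of $\Sigma$ by subsets of one set of volume $M$, and to bound their common part by redistributing conditional probabilities among four maps.

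Section 2 contains the proofs, and Section 3 gives two applications. Section 4 proves (1.3) when one of the functions has a special form, and shows where our method stops.

**2. Finite distributive lattices.** Besides (1.2), we use the following case of the four functions theorem of Ahlswede and Daykin (1978). If $\mu$ satisfies (1.1), then for all $E,F\subseteq L$,

$$\mu(E)\,\mu(F)\le\mu(E\vee F)\,\mu(E\wedge F), \tag{2.1}$$

where $E\vee F=\{x\vee y:x\in E,\ y\in F\}$, and $E\wedge F$ is defined likewise. An *up-set* is a set whose indicator is increasing.

*Reduction to up-sets in a cube.* By homogeneity, we may assume that $0\le f_i\le1$. Let $V_i=f_i(L)\cup\{1\}$. Give $V_i$ the probability distribution of a variable $\tau_i$ satisfying $P(\tau_i\le v)=v$ for all $v\in V_i$, and regard $V_i$ as a chain under the reverse of its usual order.

The product measure on $L\times\prod_iV_i$ is MTP$_2$, and the sets

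$$A_i=\{(x,\tau):\tau_i\le f_i(x)\}$$

are up-sets. For each index set $I$, the measure of $\bigcap_{i\in I}A_i$ is $\mathbb E(\prod_{i\in I}f_i)$. It therefore suffices to treat indicators of up-sets.

By Birkhoff's representation theorem, a finite distributive lattice is isomorphic to a sublattice of some $\{0,1\}^n$. Extend the measure by zero, which preserves (1.1), and replace each $A_i$ by its upward closure in the cube. This changes none of the relevant probabilities.

From now on, $\mu$ is an MTP$_2$ probability measure on $\{0,1\}^n$, and $f_i$ is the indicator of an up-set $A_i$. We assume that $a_i:=\mu(A_i)>0$ for every $i$, since otherwise every term of the desired inequality vanishes.

*Rules and boxes.* For a binary word $s$, let $[s]$ be the set of points of $\{0,1\}^n$ that begin with $s$. Write $x_{<l}$ for the word $x_1\cdots x_{l-1}$.

A *rule* is a function $r$ from the binary words of length less than $n$ to $[0,1]$. Given $u\in Q:=[0,1)^n$, the rule generates $x\in\{0,1\}^n$ one coordinate at a time, taking $x_l=0$ exactly when $u_l<r(x_{<l})$.

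The points $u$ that generate $x$ form a box $B_r(x)$. Its $l$th side is $[0,r(x_{<l}))$ if $x_l=0$, and $[r(x_{<l}),1)$ if $x_l=1$. These boxes partition $Q$ and have volumes

$$\nu_r(x)=\prod_{l:\,x_l=0}r(x_{<l})\prod_{l:\,x_l=1}\bigl(1-r(x_{<l})\bigr). \tag{2.2}$$

A box is empty exactly when its volume is zero.

Define rules $q$ and $r_i$ by

$$q(s)=\frac{\mu([s0])}{\mu([s])},\qquad r_i(s)=\frac{\mu(A_i\cap[s0])}{\mu(A_i\cap[s])}.$$

When the respective denominator vanishes, put $q(s)=1/2$ or $r_i(s)=q(s)$. The product (2.2) telescopes, giving $\nu_q=\mu$ and $\nu_{r_i}=\mu(\,\cdot\mid A_i)$.

Let $X(u)$ be the point generated from $u$ by $q$. For $E\subseteq\{0,1\}^n$, put $\widehat E=X^{-1}(E)$. Then $|\widehat E|=\mu(E)$, where $|\cdot|$ denotes volume.

LEMMA 2.1. *We have $r_i\le q$ for each $i$. Also, $X$ is increasing, so each $\widehat A_i$ is an up-set of $Q$.*

PROOF. Let $A$ be an up-set, and let $s\le s'$ be words of equal length less than $n$, compared coordinatewise. By (2.1),

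$$\mu(A\cap[s'0])\,\mu([s1])\le\mu(A\cap[s'1])\,\mu([s0]).$$

Taking $s'=s$ and $A=A_i$ gives $r_i(s)\le q(s)$. Taking $A=\{0,1\}^n$ gives $q(s')\le q(s)$ whenever $[s]$ and $[s']$ have positive measure.

Now let $u\le v$, and suppose inductively that $s=X(u)_{<l}$ and $s'=X(v)_{<l}$ satisfy $s\le s'$. Both $[s]$ and $[s']$ have positive measure, because the boxes containing $u$ and $v$ are nonempty. If $X(u)_l=1$, then $v_l\ge u_l\ge q(s)\ge q(s')$, and so $X(v)_l=1$. □

*The map of a rule.* For a rule $r$, let $S_r$ carry $B_q(x)$ affinely onto $B_r(x)$, for every $x$ such that both boxes are nonempty. Explicitly, for $u\in B_q(x)$ and $s=x_{<l}$,

$$(S_ru)_l=\begin{cases}\dfrac{r(s)}{q(s)}\,u_l,&x_l=0,\\[2ex] 1-\dfrac{1-r(s)}{1-q(s)}\,(1-u_l),&x_l=1.\end{cases}$$

The map $S_q$ is the identity. Both expressions increase with $r(s)$, so

$$r\le r'\quad\Longrightarrow\quad S_ru\le S_{r'}u \tag{2.3}$$

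wherever both maps are defined. Since the boxes $B_r(x)$ are disjoint, $S_r$ is injective. Hence, for every measurable subset $G$ of its domain,

$$|S_r(G)|=\int_GJ_r(u)\,du,\qquad J_r(u):=\frac{\nu_r(X(u))}{\mu(X(u))}. \tag{2.4}$$

PROOF OF THEOREM 1.1. Put $D=\widehat A_1\cap\widehat A_2\cap\widehat A_3$, so that $|D|=M$.

*Step 1: three subsets of $D$.* The map $S_i:=S_{r_i}$ is a bijection from $\widehat A_i$ onto $Q$, with constant Jacobian $1/a_i$. By Lemma 2.1 and (2.3), $S_iu\le u$. For $\{i,j,k\}=\{1,2,3\}$, the set

$$U_i=S_i^{-1}(\widehat A_j\cap\widehat A_k)$$

therefore lies in $D$, and it has volume $a_i\,\mu(A_j\cap A_k)$. Let $G=U_1\cap U_2\cap U_3$. A point of $D\setminus G$ belongs to at most two of the $U_i$, so

$$\Sigma=|U_1|+|U_2|+|U_3|\le2M+|G|. \tag{2.5}$$

*Step 2: four new rules.* We define a rule $t_0$, and rules $t_{12},t_{13},t_{23}$ indexed by unordered pairs. At each word $s$, choose an index $i$ that minimizes $r_i(s)$, call the other indices $j$ and $k$, and set

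$$t_0(s)=r_i(s),\qquad t_{ij}(s)=r_j(s),\qquad t_{ik}(s)=r_k(s),\qquad t_{jk}(s)=q(s).$$

By the choice of $i$ and Lemma 2.1, at every word we have

$$t_{\alpha\beta}\ge\max(r_\alpha,r_\beta)\qquad\text{for each pair }\{\alpha,\beta\}. \tag{2.6}$$

Also, the four new values are a permutation of $q(s),r_1(s),r_2(s),r_3(s)$. Thus (2.2) gives

$$\nu_{t_0}\nu_{t_{12}}\nu_{t_{13}}\nu_{t_{23}}=\mu\,\nu_{r_1}\nu_{r_2}\nu_{r_3}.$$

At $x=X(u)$ with $u\in D$, the right side equals $\mu(x)^4/\Pi>0$. So the maps of all four new rules are defined on $D$, and

$$J_{t_0}J_{t_{12}}J_{t_{13}}J_{t_{23}}=1/\Pi\qquad\text{on }D. \tag{2.7}$$

*Step 3: the volume of $G$.* Let $u\in G$. By (2.3) and (2.6), the point $S_{t_{12}}u$ lies above both

$$S_1u\in\widehat A_2\cap\widehat A_3\qquad\text{and}\qquad S_2u\in\widehat A_1\cap\widehat A_3.$$

It therefore belongs to $D$. In the same way, $S_{t_{13}}$ and $S_{t_{23}}$ map $G$ into $D$, while $S_{t_0}$ maps $G$ into $Q$. By (2.7), Hölder's inequality and (2.4),

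$$\frac{|G|^4}{\Pi}=\left(\int_G\bigl(J_{t_0}J_{t_{12}}J_{t_{13}}J_{t_{23}}\bigr)^{1/4}\right)^4\le|S_{t_0}(G)|\prod_{\alpha<\beta}|S_{t_{\alpha\beta}}(G)|\le M^3.$$

Substituting $|G|\le\Pi^{1/4}M^{3/4}$ in (2.5) proves (1.4). □

PROOF OF COROLLARY 1.2. The arithmetic–geometric mean inequality gives $\Pi^{1/4}M^{3/4}\le\frac14\Pi+\frac34M$. This proves (1.5) for $c=11/4$, and larger $c$ follow from $M\ge\Pi$. The left side of (1.6) equals $3M-\Sigma$, so (1.6) restates the case $c=11/4$. □

PROOF OF THEOREM 1.3. The reduction, the lemma and the maps $S_r$ do not depend on the number of functions. Put

$$D=\bigcap_i\widehat A_i,\qquad U_i=S_i^{-1}\Big(\bigcap_{j\ne i}\widehat A_j\Big),\qquad G=\bigcap_iU_i.$$

As in Step 1, the sum in the theorem equals $\sum_i|U_i|$, which is at most $(m-1)M+|G|$.

At each word choose $i$ minimizing $r_i$. Set $t_0=r_i$, set $t_{ij}=r_j$ for $j\ne i$, and set $t_{jk}=q$ for the pairs not containing $i$. Then (2.6) holds. These $N$ values consist of $r_1,\dots,r_m$ and $N-m$ copies of $q$, so the $N$ Jacobians have product $1/\Pi$ on $D$.

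For $u\in G$ and $\alpha\ne\beta$, each $\widehat A_l$ contains $S_\alpha u$ or $S_\beta u$. Hence $S_{t_{\alpha\beta}}u\in D$. Hölder's inequality now gives $|G|^N\le\Pi M^{N-1}$. □

**3. Applications.**

3.1. *Approximate independence.* Suppose that each of three functions is nearly uncorrelated with the product of the other two. Theorem 1.1 then shows that the means of their products nearly factor. The relative error depends neither on the lattice nor on how small the means are.

PROPOSITION 3.1. *In the setting of Theorem 1.1, suppose that $M>0$ and that the left side of (1.6) is at most $\varepsilon M$, where $0\le\varepsilon\le1$. Then*

$$\Pi\ge(1-\varepsilon)^4M,\qquad \mathbb E(f_j)\mathbb E(f_k)\ge(1-\varepsilon)^4\,\mathbb E(f_jf_k)\quad(j\ne k).$$

PROOF. The hypothesis says that $\Sigma\ge(3-\varepsilon)M$. By (1.4), $(1-\varepsilon)M\le\Pi^{1/4}M^{3/4}$, which gives the first bound. For the second, let $i$ be the remaining index, use $M\ge\mathbb E(f_i)\mathbb E(f_jf_k)$, and divide by $\mathbb E(f_i)>0$. □

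For events, the case $\varepsilon=0$ follows from the theorem of Kahn (2022). His theorem needs only two of the three covariances to vanish, so Proposition 3.1 does not contain it.

3.2. *Positive association is not enough.* Let $\sigma$ be a uniform random permutation of $\{1,2,3\}$. Its set of fixed points is positively associated [Fishburn, Doyle and Shepp (1988)], and hence so is the complementary set. Let $f_i$ be the indicator of $\sigma(i)\ne i$. Then $\mathbb E(f_i)=2/3$, $\mathbb E(f_jf_k)=1/2$ for $j\ne k$, and $M=1/3$. Consequently,

$$cM-\Sigma+(3-c)\Pi=-\frac{3-c}{27}.$$

Thus, for every $c<3$, inequality (1.5) fails for this positively associated measure.

On the other hand, Corollary 1.2 applies whenever the $f_i$ are increasing binary functions of finitely many independent Bernoulli variables, and the inequality passes to limits of their joint laws. The law above is therefore not such a limit. This reproves Theorem 3.5 of Gladkov (2023), which answered Question 1 of Kahn (2022). Both authors use this example, up to complementation.

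**4. Remarks on the full third-order inequality.** Let $c_*$ be the least $c$ for which (1.5) always holds under the hypotheses of Theorem 1.1. For the uniform measure on $\{0,1\}^2$, the functions $x_1$, $x_2$ and $x_1\vee x_2$ give $M=1/4$, $\Sigma=11/16$ and $\Pi=3/16$. The left side of (1.5) is then $(c-2)/16$. Hence

$$2\le c_*\le 11/4,$$

and (1.3) is the assertion that $c_*=2$.

The full inequality has a very short proof if one function is restricted. Sahi (2008) and Lieb and Sahi (2022, Theorem 3.5) treat related classes for any number of functions. We include the following observation for completeness and claim no novelty for it.

PROPOSITION 4.1. *In the setting of Theorem 1.1, suppose that $f_3$ is a nonnegative linear combination of indicators of sets $\{x:x\ge z\}$, with $z\in L$. Then (1.3) holds.*

PROOF. By linearity, take $f_3$ to be the indicator of one such set $C$. We may assume that $\mu(C)>0$. Since $C$ is a sublattice, $\mu(\,\cdot\mid C)$ is MTP$_2$; write $\mathbb E'$ for its expectation. Expanding both sides shows that

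$$\begin{aligned}\frac{\kappa_3'(f_1,f_2,f_3)}{\mu(C)}={}&\bigl[\mathbb E'(f_1f_2)-\mathbb E'(f_1)\mathbb E'(f_2)\bigr]+\bigl[\mathbb E'(f_1f_2)-\mathbb E(f_1f_2)\bigr]\\&+\bigl[\mathbb E'(f_1)-\mathbb E(f_1)\bigr]\bigl[\mathbb E'(f_2)-\mathbb E(f_2)\bigr].\end{aligned}$$

The first bracket is nonnegative by (1.2) for the conditional measure. The other three are nonnegative by (1.2) for $\mu$, because $C$ is an up-set. □

REMARK 4.2. In view of (2.5), one might hope to reach (1.3) by proving that $|G|\le\Pi$. This is false, and in fact the exponent $1/4$ in Step 3 is optimal.

Take independent bits $y_1,y_2,y_3,z_1,z_2,z_3$, in that order, each equal to $1$ with probability $p$. For $\{i,j,k\}=\{1,2,3\}$, let

$$f_i=z_i\,(y_jy_k\vee y_jz_k\vee y_kz_j).$$

Then $a_i\le3p^3$. All three functions equal $1$ exactly when all the $z$'s and at least two of the $y$'s do, so $M\le3p^5$.

The function $f_i$ does not depend on $y_i$, and it reduces to $z_i$ once all the $y$'s equal $1$. On the box $B_q(1,\dots,1)$, the map $S_i$ therefore fixes the coordinates corresponding to $y_i,z_j,z_k$. Since $y_i=z_j=z_k=1$ forces $f_j=f_k=1$, this whole box lies in $G$. Hence $|G|\ge p^6$. For $1/4<\gamma\le1$, however,

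$$\Pi^\gamma M^{1-\gamma}=O(p^{5+4\gamma})=o(p^6)\qquad\text{as }p\to0.$$

This example limits the method and is not a counterexample to (1.3). A proof of (1.3) using these sets $U_i$ would also have to exploit the slack in (2.5), which comes from the points of $D$ lying in at most one $U_i$.
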